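# Sparse Tight Community Detection among Arbitrarily Wired, Label-Blind Scattered Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network may contain tight nodes, which form communities, and scattered nodes, which do not. We ask how well the scattered nodes can hide the communities when the tight nodes have bounded expected degree $d$. In our model, the tight nodes follow a stochastic block model with equal expected degrees. The scattered nodes may outnumber them by any constant factor, and may be wired to one another in any way fixed in advance. They are label-blind: each picks its $o(n)$ tight neighbors uniformly among the $n$ tight nodes. Let $s$ be a community eigenvalue of the block model. We give a polynomial-time algorithm that achieves weak recovery whenever
$$|s|>s_*(d):=\frac{d}{\mathbb E\sqrt{\mathrm{Poisson}(d)}}.$$
Here $s_*^2=d+\frac14+O(1/d)$, whereas the Kesten–Stigum threshold is $s^2=d$. We show that this excess cannot be avoided in general. Take two symmetric communities whose nodes send a fixed fraction $\varepsilon\in(1/\sqrt3,1)$ of their edges to tight nodes. For large $d$, some wiring defeats every estimator when $|s|\le(1-e^{-\Omega(d)})\,s_*(d)$.

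## 1. Introduction

The limits of community detection are best understood for the sparse stochastic block model. Let $d$ be the expected degree and let $s$ be the second eigenvalue of the mean matrix. For two symmetric communities, an estimator can correlate with the labels exactly when $s^2>d$. This Kesten–Stigum (KS) threshold was predicted by Decelle et al. (2011) and proved by Mossel et al. (2015; 2018) and Massoulié (2014). Efficient algorithms reach it in general block models as well (Bordenave et al., 2018; Abbe & Sandon, 2018).

These results assume that the block model describes every node. Deng et al. (2024) argue that this often fails, for example in protein and email networks. They separate *tight* nodes, which follow a block model, from *scattered* nodes, which have no affiliation, and they propose a sub-sampling method to tell the two apart. Their theorem bounds the co-membership error among tight nodes. It requires at least logarithmic degrees, no more scattered nodes than the smallest community has members, and small edge probabilities for scattered nodes. The first limitation they list is the regime of edge probabilities of order $1/n$.

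To see the difficulty in that regime, suppose the scattered nodes form $\sqrt n$ well-connected groups with ordinary degrees. Each group can contribute an eigenvalue larger than the community eigenvalue, so no bounded number of leading eigenvectors need be informative. At bounded degree, one also cannot hope to remove the scattered nodes one by one. It is therefore unclear whether the worst wiring costs a large factor in signal strength or nothing at all.

Earlier work on robustness leaves this question open. Cai & Li (2015) allow arbitrary outlier nodes, but need growing degrees. The KS threshold can be reached under adversarial corruption of a small fraction of the nodes or edges, where the fraction depends on the distance to the threshold (Ding et al., 2023; Mohanty et al., 2024). Hopkins et al. (2026) obtain optimal accuracy under such corruption. Liu & Moitra (2022) and Ding et al. (2025) obtain optimal error exponents for strong signals and few corrupted nodes. When most of the graph is arbitrary, in the semirandom tradition of Feige & Kilian (2001), the guarantees of Charikar et al. (2017) and Steinhardt et al. (2018) lose unspecified constants and factors that grow with the share of outliers. These adversaries may adapt to the random graph, which ours may not. Moitra et al. (2016) show that an adaptive monotone adversary moves the threshold, without locating the new one.

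In this work, the scattered nodes choose their tight neighbors at random, and nothing is assumed about the graph among them except that it is fixed in advance. We prove two results.

- **Recovery.** Consider any fixed number of communities with equal expected degrees, and $O(n)$ scattered nodes. A polynomial-time algorithm achieves weak recovery when $|s|>s_*(d)$ (Theorem 4.6). In particular, $s^2\ge d+1$ suffices at every degree. The threshold does not depend on the number of scattered nodes.
- **Impossibility.** Consider two symmetric communities whose nodes send a fraction $\varepsilon\in(1/\sqrt3,1)$ of their edges to tight nodes. For large $d$, the formula $s_*(d)$ is optimal up to a relative error that is exponentially small in $d$. At every $d$, impossibility extends strictly beyond the KS threshold (Theorem 4.8).

In the second setting, then, the worst wiring costs as much as raising the degree by $\frac14+O(1/d)$.

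Several ingredients are borrowed. Path counts go back to Massoulié (2014), and square roots of non-backtracking walk probabilities appear in Hoory (2005). Filtering down to a low-dimensional subspace is used in list-decodable mean estimation (Diakonikolas et al., 2021). Our potential combines those of Batson et al. (2012) and Allen-Zhu et al. (2015) with the cap of Warmuth & Kuzmin (2008). The lower bound uses the tree comparison of Mossel et al. (2015) and extends a subadditivity bound of Evans et al. (2000).

## 2. Model Setup

Let $G$ be a simple undirected graph on $N=n+m$ nodes. An unknown set $\mathcal T$ of $n$ nodes is tight, and the remaining set $\mathcal S$ of $m$ nodes is scattered.

**Stochastic block model (SBM).** The tight nodes have independent labels $z_i\in[K]$ with law $\pi$. Given the labels, each tight pair $\{i,j\}$ is independently an edge with probability $B_{z_iz_j}/n$, where $B$ is symmetric.

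**Label-blind scattered nodes.** A *configuration* $(\mathcal T,H,t)$ consists of the tight set, a graph $H$ on $\mathcal S$ called the *host*, and integers $(t_j)_{j\in\mathcal S}$. We put $G[\mathcal S]=H$. Each $j\in\mathcal S$ is joined to a uniformly random set of $t_j$ tight nodes, independently of everything else. The configuration may be random, but it is drawn first.

**Examples.** Deng et al. (2024) describe ER, inhomogeneous ER and heterogeneous-degree scattered nodes. All three types are label-blind: given their number, the tight neighbors of a scattered node form a uniform set. Our model also allows the host to be geometric, to contain cliques, or to contain any number of false communities.

**Recovery goal.** A *contrast* with eigenvalue $s$ is a vector $f\in\mathbb R^K$ with
$$\sum_bB_{ab}\pi_bf_b=sf_a,\qquad\sum_a\pi_af_a=0,\qquad\sum_a\pi_af_a^2=1.$$
Its *membership vector* $\sigma\in\mathbb R^N$ has $\sigma_i=f_{z_i}$ on $\mathcal T$ and $\sigma_i=0$ on $\mathcal S$. *Two symmetric communities* means that $\sigma_i=\pm1$ uniformly on $\mathcal T$ and that the edge probabilities are $(D+s\sigma_i\sigma_j)/n$, with $|s|<D$.

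The host may contain a copy of the tight network, so a single accurate answer is impossible in general. An estimator therefore outputs a subspace $V\subset\mathbb R^N$ whose dimension is bounded independently of $N$. It achieves *weak recovery* if
$$\liminf_{N\to\infty}\mathbb E\big[\|P_V\sigma\|^2/n\big]>0,$$
where $P_V$ is the orthogonal projection. In that case a random unit vector of $V$ has constant expected squared correlation with $\sigma$.

## 3. Filtered Path Detection

Filtered path detection (FPD) first builds a subspace $U$ that correlates with $\sigma$ and whose dimension is a small fraction of $N$. It then uses a held-out part of the network to shrink $U$ to bounded dimension. It has two integer parameters $\ell$ and $\Delta$, which determine
$$R=\lceil N\Delta^{-\ell-1}\rceil,\qquad M=\lceil N\Delta^{-2\ell-2}\rceil,\qquad k=\Delta^{6\ell+2},\qquad\alpha=2(\ell+1)\sqrt{\Delta^\ell M}.$$
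All paths below are simple.

**Network sub-sampling.** Call a node *light* if its degree in $G$ is at most $\Delta$. Draw roots $o_1,\dots,o_R$ independently and uniformly. Let $I_r$ be the set of nodes reached from $o_r$ by a path of length at most $\ell-1$ whose nodes, except possibly the last, are light. We hold out $I=\bigcup_rI_r$.

Let $\Gamma_r$ be the set of paths $\gamma=(u_0,\dots,u_\ell)$ with $u_0=o_r$, with $u_0,\dots,u_{\ell-1}$ light, and with $u_\ell\notin I$. Such a path has weight
$$w(\gamma)=\Big[\deg(u_0)\prod_{0<j<\ell}(\deg(u_j)-1)\Big]^{-1/2}.$$
The square of the weight is the probability that a non-backtracking random walk follows $\gamma$. Hence, in every graph,
$$|\Gamma_r|\le\Delta^\ell,\qquad\sum_{\gamma\in\Gamma_r}w(\gamma)^2\le1,\qquad\sum_{\gamma\in\Gamma_r}w(\gamma)\le\Delta^{\ell/2}.\tag{1}$$

**Path embedding.** This step uses only $G'=G-I$, whose degrees we denote by $\deg'$. Discard the nodes with $\deg'>\Delta$. Then discard all nodes that lie on a cycle of length at most $2\Delta$ in what remains. Call the surviving nodes *clean*.

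If a clean path of length $\Delta$ joins $u$ to $i$, it is unique, and we let $g_u(i)$ be the product of $(\deg'(v)-1)^{-1/2}$ over its interior nodes $v$. Otherwise $g_u(i)=0$. Draw $M$ *seeds* uniformly without replacement from all $N$ nodes, and let $U$ be the span of their vectors $g_u$. Choose $Y\in\mathbb R^{N\times M}$ with $YY^\top=NP_U$, and write $y_j$ for its rows. Then $Y^\top Y\preceq N\,\mathrm{Id}$.

**Sequential filtering.** For a positive semidefinite $M\times M$ matrix $S$, define
$$\Phi(S)=\max\big\{\langle Q,S\rangle+2\alpha\operatorname{tr}Q^{1/2}:\ 0\preceq Q\preceq\mathrm{Id}/k,\ \operatorname{tr}Q=1\big\}.\tag{2}$$
Start from $S_0=0$. At root $r$, let $Q_r$ be the maximizer for $S_{r-1}$. Call a node $j$ *admissible* if

- $\|y_j\|^2\le\ell M$ and $y_j^\top Q_ry_j\le\ell$, and
- $j$ is not the endpoint of a path in $\Gamma_1\cup\dots\cup\Gamma_{r-1}$.

Write $y_\gamma$ for the row at the endpoint of $\gamma$. Among the paths of $\Gamma_r$ with admissible endpoints, *keep* $\gamma$ if $|y_\gamma^\top Q_ry_{\gamma'}|\le\Delta^{-\ell}$ for every other such path $\gamma'$. Set
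$$h_r=\sum_{\gamma\text{ kept}}w(\gamma)\,y_\gamma,\qquad S_r=S_{r-1}+h_rh_r^\top.\tag{3}$$
Since $Q_r$ is spread over at least $k$ directions, a random tight endpoint almost never conflicts with another endpoint. A host that pushes the vectors $h_r$ into many directions at once does create conflicts, and its paths are dropped.

> **Algorithm 1: Filtered Path Detection (FPD)**
>
> **Input:** the graph $G$ and integers $\ell,\Delta$.
>
> **Step 1.** Draw the roots and form $I,\Gamma_1,\dots,\Gamma_R$.
>
> **Step 2.** Draw the seeds and compute $U$ and $Y$ from $G-I$.
>
> **Step 3.** For $r=1,\dots,R$, compute $Q_r$, $h_r$ and $S_r$.
>
> **Output:** $V=YE$, where $E$ is the span of the top $k$ eigenvectors of $S_R$.

**Computational complexity.** The maximizer in (2) has the eigenvectors of $S$. Its eigenvalues are $\min\{1/k,\ \alpha^2/(x-\lambda_i(S))_+^2\}$, with the scalar $x$ set by the trace constraint. We treat eigendecomposition and this scalar equation as exact operations. For fixed $\ell$ and $\Delta$, the cost is that of $O(N)$ eigendecompositions, or $O(N^4)$ operations.

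## 4. Theoretical Properties

We let $N\to\infty$ under three assumptions.

**Assumption 4.1** (Tight nodes)**.** The parameters $K,\pi,B$ are fixed, $\pi$ and $B$ have positive entries, and $\sum_bB_{ab}\pi_b=D$ for every $a$.

This is the usual bounded-degree setting, in which degrees carry no information about labels.

**Assumption 4.2** (Edges between tight and scattered nodes)**.** In probability, $\sum_jt_j/n\to c$ for a constant $c\ge0$, and $\max_jt_j/n\to0$.

A tight node then has asymptotically Poisson degree with mean $d=D+c$. The host is unrestricted.

**Assumption 4.3** (Number of scattered nodes)**.** For some constant $A$, we have $m\le An$ with probability tending to one.

The constant $A$ may be arbitrarily large. For $X\sim\mathrm{Poisson}(d)$, define
$$\kappa=\mathbb E(1+X)^{-1/2}=\frac{\mathbb E\sqrt X}{d},\qquad s_*(d)=\frac1\kappa,\qquad\theta=\frac{|s|}{s_*(d)}.$$
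Jensen's inequality gives $d<s_*^2<d+1$. Since $\operatorname{Var}\sqrt X=\frac14+O(1/d)$ (Anscombe, 1948),
$$s_*(d)^2=\frac{d^2}{d-\operatorname{Var}\sqrt X}=d+\frac14+O(1/d).$$

The first lemma shows that the path embedding captures the signal.

**Lemma 4.4.** *Under Assumptions 4.1–4.3, let $\sigma$ be the membership vector of a contrast with $\theta>1$. For every fixed $\ell$,*
$$\limsup_{\Delta\to\infty}\limsup_{N\to\infty}\mathbb E\big[\operatorname{dist}(\sigma,U)^2/n\big]\le\theta^{-2}.$$

The proof is in Appendix B.1. The weights keep the total noise from growing along paths in any host, while the signal is multiplied by $\theta$ at each step. The second lemma shows that the reduction to bounded dimension loses almost nothing.

**Lemma 4.5.** *In the setting of Lemma 4.4, there is $C=C(\pi,B,c,A)$ such that*
$$\limsup_{\Delta\to\infty}\limsup_{N\to\infty}\mathbb E\big[\operatorname{dist}(P_U\sigma,V)^2/n\big]\le C\big(\ell^{-1}+\ell\,\theta^{-2\ell}\big).$$

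The proof is in Appendix B.2. Together the lemmas give our first main result.

**Theorem 4.6** (Recovery)**.** *Under Assumptions 4.1–4.3, for every $\eta>0$ there are $\ell,\Delta$, depending only on $\pi,B,c,A,\eta$, with the following property. For every sequence of configurations and every contrast with $|s|>s_*(d)$, the output of FPD satisfies*
$$\liminf_{N\to\infty}\mathbb E\big[\|P_V\sigma\|^2/n\big]\ \ge\ 1-\frac{s_*(d)^2}{s^2}-\eta.$$

Because $\sigma$ vanishes on $\mathcal S$, the theorem also bounds the error in identifying the scattered nodes.

**Corollary 4.7.** *Under Assumptions 4.1–4.3, consider two symmetric communities with $|s|>s_*(d)$, and fix $\eta>0$. In polynomial time, one can list a bounded number of vectors in $\{-1,0,1\}^N$ such that the best of them, $\hat\sigma$, satisfies*
$$\limsup_{N\to\infty}\mathbb E\big[\#\{i:\hat\sigma_i\ne\sigma_i\}/n\big]\le4\,s_*(d)^2/s^2+\eta.$$

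Both statements are proved in Appendix B.3. Our second main result is the converse.

**Theorem 4.8** (Impossibility)**.** *Consider two symmetric communities with $\varepsilon=D/d\in(1/\sqrt3,1)$. There are positive constants $d_\varepsilon,a_\varepsilon,C_\varepsilon$ and $\eta_{d,\varepsilon}$ for which the following holds. In each case below, there is a random configuration satisfying Assumptions 4.2 and 4.3 under which no estimator achieves weak recovery.*

1. *$d\ge d_\varepsilon$ and $|s|\le(1-e^{-a_\varepsilon d})\,s_*(d)$.*
2. *$d$ is arbitrary and $s^2\le d+\eta_{d,\varepsilon}$.*
3. *$d\ge d_\varepsilon$ and $s^2\le d+\frac14-C_\varepsilon d^{-1/2}$. In this case all edges can be taken independent, with one probability on $\mathcal T\times\mathcal S$ and another on $\mathcal S\times\mathcal S$.*

*In cases 1 and 3, $m/n$ converges in probability to a limit that tends to $(1-\varepsilon)/\varepsilon$ as $d\to\infty$.*

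The proof is in Appendix B.4. Tight nodes of high degree transmit more information, so the scattered nodes do best by imitating them more often. Suppose the frequency of nodes with $x$ onward neighbors is multiplied by $\varphi(x)$, where $\mathbb E\varphi(X)=1$. We show that information is then multiplied at each step by at most $(s/d)^2\,\mathbb E[X/\varphi(X)]$. Taking $\varphi(x)$ nearly proportional to $\sqrt x$ makes this factor nearly $\theta^2$.

Case 3 shows that the extra quarter already occurs in the independent-edge model of Deng et al. (2024). For $\varepsilon>2/3$ and large $d$, the examples in cases 1 and 3 also meet their bound on the number of scattered nodes.

## 5. Discussion

Our results have several limitations. The scattered nodes must be label-blind, and the host may not depend on the random edges. The lower bound covers two symmetric communities with $\varepsilon>1/\sqrt3$. Its gap to the upper bound is exponentially small for large $d$, but we do not determine the exact threshold at a fixed degree. The constants in FPD are large, and we make no claim about its practical performance.

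Degree-corrected tight nodes and the optimal accuracy above the threshold are natural next questions. We also note that $s_*(d)/\sqrt d=1+\frac1{8d}+O(d^{-2})$. Javanmard et al. (2016) predict the same expansion, by non-rigorous methods, for the threshold of the basic semidefinite relaxation in the model without scattered nodes. We do not know whether the two are related.

## References

Abbe, E. and Sandon, C. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*, 2018.

Allen-Zhu, Z., Liao, Z., and Orecchia, L. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.

Anscombe, F. J. The transformation of Poisson, binomial and negative-binomial data. *Biometrika*, 1948.

Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

Bordenave, C., Lelarge, M., and Massoulié, L. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.*, 2018.

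Cai, T. T. and Li, X. Robust and computationally feasible community detection in the presence of arbitrary outlier nodes. *Ann. Statist.*, 2015.

Charikar, M., Steinhardt, J., and Valiant, G. Learning from untrusted data. *STOC*, 2017.

Decelle, A., Krzakala, F., Moore, C., and Zdeborová, L. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.

Deng, J., Yang, X., Yu, J., Liu, J. S., Shen, Z., Huang, D., and Cheng, H. Network tight community detection. *ICML*, 2024.

Diakonikolas, I., Kane, D., Kongsgaard, D., Li, J., and Tian, K. List-decodable mean estimation in nearly-PCA time. *NeurIPS*, 2021.

Ding, J., d'Orsi, T., Hua, Y., and Steurer, D. Reaching Kesten–Stigum threshold in the stochastic block model under node corruptions. *COLT*, 2023.

Ding, J., Hua, Y., Lindberg, K., Steurer, D., and Storozhenko, A. Rate-optimal community detection near the KS threshold via node-robust algorithms. arXiv:2511.16613, 2025.

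Evans, W., Kenyon, C., Peres, Y., and Schulman, L. J. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.

Feige, U. and Kilian, J. Heuristics for semirandom graph problems. *J. Comput. System Sci.*, 2001.

Hoory, S. A lower bound on the spectral radius of the universal cover of a graph. *J. Combin. Theory Ser. B*, 2005.

Hopkins, S. B., Hua, Y., Mohanty, S., Rajaraman, A., and Steurer, D. Optimal robust community detection. arXiv:2611.25157, 2026.

Janson, S. The probability that a random multigraph is simple. *Combin. Probab. Comput.*, 2009.

Javanmard, A., Montanari, A., and Ricci-Tersenghi, F. Phase transitions in semidefinite relaxations. *PNAS*, 2016.

Liu, A. and Moitra, A. Minimax rates for robust community detection. *FOCS*, 2022.

Massoulié, L. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

Mohanty, S., Raghavendra, P., and Wu, D. X. Robust recovery for stochastic block models, simplified and generalized. *STOC*, 2024.

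Moitra, A., Perry, W., and Wein, A. S. How robust are reconstruction thresholds for community detection? *STOC*, 2016.

Mossel, E., Neeman, J., and Sly, A. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

Mossel, E., Neeman, J., and Sly, A. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

Steinhardt, J., Charikar, M., and Valiant, G. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

Warmuth, M. K. and Kuzmin, D. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.

## A. Preliminary Notations and Lemmas

### A.1. Details of Notation

| Notation | Description |
|---|---|
| $\Pi_{ab}=B_{ab}\pi_b/D$ | label transition matrix, reversible with respect to $\pi$ |
| $\lambda=s/D$ | eigenvalue of $\Pi$ for the contrast $f$ |
| $\mathcal T'=\mathcal T\setminus I$ | tight nodes that are not held out; their number is $n'$ |
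| $C$ | a constant depending only on $\pi,B,c,A$ |
| $o(1)$ | tends to $0$ as $N\to\infty$ with $\ell,\Delta$ fixed |
| $o_\Delta(1)$ | its limsup in $N$ tends to $0$ as $\Delta\to\infty$ with $\ell$ fixed, uniformly over configurations |

The losses in Lemmas 4.4 and 4.5 are bounded. In proving them, we may therefore condition on the configuration and treat it as deterministic. We take $\Delta\ge2\ell$ large enough that $|I|\le R\Delta^\ell\le2N/\Delta\le n/2$ for large $N$. A *tight path* is a path inside $\mathcal T$.

### A.2. Useful Lemmas

Delete the scattered nodes of degree greater than $\Delta$; they form a deterministic set. Let $\mathcal N_r(u)$ be the radius-$r$ ball about $u$ in the remaining graph, taken up to isomorphism. Each of its nodes is marked as tight or scattered and carries its original degree.

**Lemma A.1** (Local structure)**.** *Suppose Assumptions 4.1–4.3 hold, where the labels may also be deterministic with frequencies tending to $\pi$, and $B$ may be replaced by a sequence tending to $B$. Fix $r$ and $\Delta$, and let $u$ be uniform in $\mathcal T$. Up to $o(1)$ in total variation:*

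*(a) No tight node lies on a cycle of $\mathcal N_r(u)$.*

*(b) The tight component of $u$ is a Galton–Watson tree with $\mathrm{Poisson}(D)$ offspring, cut at depth $r$. Each of its nodes also has an independent $\mathrm{Poisson}(c)$ number of scattered neighbors, counting deleted ones.*

*(c) Given $\mathcal N_r(u)$, the labels on distinct tight components are independent. On each component they form a stationary tree-indexed Markov chain with transition matrix $\Pi$.*

*(d) The labeled balls about two independent uniform tight nodes are disjoint and independent.*

*Proof.* Explore the ball one node at a time. Whenever an undeleted scattered node is reached from a tight node, also reveal its radius-$3r$ ball in the remaining host. That ball has bounded size.

Suppose a bounded number of nodes have been revealed. Expanding a tight node of label $a$ yields asymptotically independent $\mathrm{Poisson}(B_{ab}\pi_b)$ numbers of new tight neighbors of each label $b$. Equivalently, it yields $\mathrm{Poisson}(D)$ neighbors with independent labels of law $\Pi_{a\cdot}$. Up to $o(1)$ in total variation, its new scattered neighbors include each $j$ independently with probability $t_j/n$, whatever $a$ is. These probabilities are uniformly $o(1)$ and sum to $c+o(1)$. Expanding a scattered node yields its host neighbors and a known number of uniformly chosen tight nodes, whose labels are asymptotically independent with law $\pi$.

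Each random choice hits a previously revealed node with probability $o(1)$. The exploration therefore couples with the process in which every choice produces a fresh node, with a fresh copy of its host ball. The size of that process is bounded in probability. It satisfies (a)–(c), because its unlabeled structure is generated without reference to the labels. Exploring from two nodes gives (d). ∎

We use two consequences. In the limit process, the Poisson Palm formula gives
$$\mathbb E\sum_{\substack{\text{tight paths}\\u=u_0,\dots,u_t}}\ \prod_{j=0}^tF_j(\deg u_j)=D^t\,\mathbb EF_0(1+X)\,\mathbb EF_t(1+X)\prod_{0<j<t}\mathbb EF_j(2+X)\tag{4}$$
for nonnegative functions $F_j$. Also, for a path of length $t$ from $u$ to $v$,
$$\mathbb E[\sigma_u\sigma_v\mid\mathcal N_r(u)]=\lambda^t\,\mathbf 1\{\text{the path is tight}\}.\tag{5}$$

The next lemma holds for every input graph.

**Lemma A.2** (Filtered spectrum)**.** *If $M\ge k$, the $k$th largest eigenvalue of $S_R$ is at most $2\alpha\sqrt M+2(\ell+1)R$. For large $N$ this is at most $C\ell R$.*

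*Proof.* Write $S=S_{r-1}$, $Q=Q_r$ and $h=h_r$. By (1) and the filtering rule,
$$h^\top Qh\le\ell\sum_\gamma w(\gamma)^2+\Delta^{-\ell}\Big(\sum_\gamma w(\gamma)\Big)^2\le\ell+1,\qquad\|h\|^2\le\ell\Delta^\ell M.$$
Cauchy–Schwarz then gives $h^\top Q^{1/2}h\le\alpha/2$.

The matrix $Q$ is positive definite, since otherwise moving toward $\mathrm{Id}/M$ would raise the objective with infinite slope. Hence $J=\alpha Q^{-1/2}-hh^\top$ is positive definite. For every feasible $Q'$, first-order optimality gives $\langle Q'-Q,\ S+\alpha Q^{-1/2}\rangle\le0$, that is,
$$\langle Q',S+hh^\top\rangle\le\langle Q,S\rangle+\alpha\operatorname{tr}Q^{1/2}-\langle Q',J\rangle.$$
Expanding $\|J^{1/2}Q'^{1/2}-\alpha J^{-1/2}\|_F^2\ge0$ and applying the Sherman–Morrison formula gives
$$2\alpha\operatorname{tr}Q'^{1/2}-\langle Q',J\rangle\le\alpha^2\operatorname{tr}J^{-1}=\alpha\operatorname{tr}Q^{1/2}+\frac{h^\top Qh}{1-h^\top Q^{1/2}h/\alpha}.$$
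Combining the two displays yields $\Phi(S_r)\le\Phi(S_{r-1})+2(\ell+1)$. Finally, $\Phi(0)=2\alpha\sqrt M$, and $\Phi(S_R)$ is at least the mean of the top $k$ eigenvalues of $S_R$. ∎

The last lemma drives the lower bound.

**Lemma A.3** (Subadditivity)**.** *Let $\xi_1,\dots,\xi_x$ be independent symmetric random variables in $(-1,1)$. Put $L_\pm=\prod_j(1\pm\xi_j)$, $L_o=(L_+-L_-)/2$ and $L_e=(L_++L_-)/2$. For $p\in(0,1]$,*
$$\mathbb E\frac{L_o^2}{pL_e+1-p}\le\frac1p\sum_j\mathbb E\xi_j^2.$$
*If $p\ge1/\sqrt3$, the factor $1/p$ can be omitted.*

*Proof.* Condition on the $|\xi_j|$. Let $g$ be the left side, let $e_r$ be the elementary symmetric polynomials in the $\xi_j^2$, and put $t=e_1$. Then $\mathbb EL_e=1$ and $\mathbb EL_o^2=\sum_{r\text{ odd}}e_r$. Since $L_e^2-L_o^2=\prod_j(1-\xi_j^2)$, Jensen's inequality gives
$$\mathbb E[L_o^2/L_e]\le1-\prod_j(1-\xi_j^2)=\sum_{r\ge1}(-1)^{r-1}e_r.$$
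This is at most $\min(t,1)$, so $g\le\min(t,1)/p$. That proves the first claim, and also the second when $t\ge1/p$.

Now let $p\ge1/\sqrt3$ and $t<1/p$, so that $t\le3p$. Convexity of the reciprocal gives
$$g\le p\,\mathbb E[L_o^2/L_e]+(1-p)\,\mathbb EL_o^2\le t+\sum_{r\ge2\text{ even}}(e_{r+1}-pe_r).$$
Every summand is nonpositive, because $e_{r+1}\le te_r/(r+1)\le pe_r$. ∎

## B. Proof of Theoretical Guarantees

### B.1. Proof of Lemma 4.4

**Step 1: $G'$ follows the same model.** Whether a tight node $u$ lies in $I$ depends only on $\mathcal N_\ell(u)$ and the positions of the roots in it. By Lemma A.1(c,d), the average of $\mathbf 1\{u\notin I\}(\mathbf 1\{z_u=a\}-\pi_a)$ over $u\in\mathcal T$ tends to zero in $L^2$. Hence
$$\text{the label frequencies in }\mathcal T'\text{ tend to }\pi\text{ in probability.}\tag{6}$$

For a fixed set $J$, the event $I=J$ is determined by the roots and the edges incident to $J$. Condition on the roots, all labels, and all edges incident to $I$. Then $G'$ follows our model with deterministic labels, host $H-I$, matrix $(n'/n)B$, and attachment numbers $t'_j\le t_j$.

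By (6) and a subsequence argument, we may assume that the label frequencies, $n'/n$ and $\sum_jt'_j/n'$ all converge. Lemma A.1 then applies to $G'$. Denote its limiting parameters by primes. Since $n'/n\ge1-C/\Delta$ and $\kappa$ is continuous and decreasing in $d$,
$$d'\le d+o_\Delta(1),\qquad\theta'\ge\theta-o_\Delta(1).$$
In particular $\theta'$ is bounded away from $1$ for large $\Delta$. Put
$$\delta=M/N,\qquad x=\delta^{-1}\sum_{u\text{ seed}}\sigma_ug_u\in U,\qquad\beta=s'^{\,\Delta}\kappa'^{\,\Delta-1}.$$
After averaging over the seeds, each sum below is a sum over $u\in\mathcal T'$ of a bounded function of the labeled ball $\mathcal N_{4\Delta}(u)$.

**Step 2: the signal.** The inner product $\langle x,\sigma\rangle$ is a sum over clean paths of length $\Delta$. By (5), only tight paths contribute in the limit. By Lemma A.1(a), such a path is clean when its degrees are at most $\Delta$. With $X'\sim\mathrm{Poisson}(d')$, formula (4) gives
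$$\frac{\mathbb E\langle x,\sigma\rangle}{n'}\to s'^{\,\Delta}\,\mathbb P(X'\le\Delta-1)^2\,\Big(\mathbb E\big[(1+X')^{-1/2};X'\le\Delta-2\big]\Big)^{\Delta-1}.$$
This equals $\beta(1-o_\Delta(1))$, because $\Delta\,\mathbb P(X'>\Delta-2)\to0$.

**Step 3: the norm.** The random-walk interpretation of the weights gives $\|g_u\|^2\le\Delta$. The diagonal terms of $\mathbb E\|x\|^2/n'$ therefore total at most $C\Delta/\delta$.

An off-diagonal term $g_u(i)g_v(i)$ comes from two clean paths that start at $i$ and separate at a node $b$. They cannot meet again, since the clean graph has girth greater than $2\Delta$. They thus determine a path from $u$ to $v$ of length $2t\le2\Delta$ with midpoint $b$, and a stem of length $\Delta-t$ from $b$ to $i$.

Fix the path from $u$ to $v$ and sum over stems. Each interior node of this path other than $b$ contributes $(\deg'-1)^{-1/2}$. If $t<\Delta$, then $b$ and the interior nodes of the stem each contribute $(\deg'-1)^{-1}$. By the random-walk interpretation, these last factors sum over stems to at most $(\deg'b-2)/(\deg'b-1)\le1$. The sum over stems is thus a label-independent factor in $[0,1]$.

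Two given nodes are both seeds with probability $\delta^2(1+o(1))$. By (4) and (5), the off-diagonal terms of $\mathbb E\|x\|^2/n'$ total at most
$$\sum_{t=1}^\Delta s'^{\,2t}\kappa'^{\,2t-2}+o(1)\le\frac{\beta^2}{1-\theta'^{-2}}+o(1).$$

**Step 4: conclusion.** We have $\beta^2\ge\theta'^{\,2\Delta}$ and $\delta\ge\Delta^{-2\ell-2}$, so $\Delta/(\delta\beta^2)=o_\Delta(1)$. Take $a=1-\theta'^{-2}$. The coordinates in $I$ contribute at most $C/\Delta$, and hence
$$\frac{\mathbb E\|\sigma-ax/\beta\|^2}{n}\le1-2a+\frac{a^2}{1-\theta'^{-2}}+o_\Delta(1)\le\theta^{-2}+o_\Delta(1).\qquad∎$$

### B.2. Proof of Lemma 4.5

Put $\nu=Y^\top\sigma/n'$, and let $P^\perp$ be the projection onto $E^\perp$. The rows of $Y$ vanish on $I$, so $\nu=\frac1{n'}\sum_{j\in\mathcal T'}\sigma_jy_j$. Since $P_U\sigma=(n'/N)Y\nu$ and $\|Y\|\le\sqrt N$,
$$\operatorname{dist}(P_U\sigma,V)^2\le n\,\|P^\perp\nu\|^2.\tag{7}$$
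We show that a signed average of the $h_r$ is close to a large multiple of $\nu$, and then apply Lemma A.2.

**Step 1: hidden data.** For $u\in I\cap\mathcal T$, let $N_u$ be its set of neighbors in $\mathcal T'$. Call $(z_u,N_u)$ the *hidden data* of $u$. Let $\mathcal F$ be generated by:

- the roots, the seeds, $I$, $G[I]$ and $G-I$;
- the labels outside $I$ and all edges with a scattered endpoint;
- the sizes $|N_u|$.

The matrix $Y$ and the degrees of all nodes in $I$ are $\mathcal F$-measurable. For a fixed set $J$, the same data with $J$ in place of $I$ determine whether $I=J$. The conditional law of the hidden data is therefore proportional to their probability under the model.

**Step 2: regular roots.** For a tight root $o_r$, let $\mathcal C_r$ be its component in $G[I\cap\mathcal T]$. Call $r$ *regular* if $o_r$ is tight and the following hold:

- every node of $\mathcal C_r$ is light;
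- $\mathcal C_r$ meets no $I_{r'}$ with $r'\ne r$;
- no node of $\mathcal C_r$ lies on a cycle of light nodes of $I_r$.

Regularity is $\mathcal F$-measurable. For regular $r$, the set $\mathcal C_r\subset I_r$ is a tree. Call the tight paths in $\Gamma_r$ *signal paths*. By the cycle condition, a path of $\Gamma_r$ whose penultimate node is $u\in\mathcal C_r$ must reach $u$ inside $\mathcal C_r$. So the hidden data of $\mathcal C_r$ affect only the endpoints of signal paths, and distinct signal paths have distinct last edges.

Let $W_r$ be the total weight of the signal paths, which is $\mathcal F$-measurable, and put $\bar W=R^{-1}\sum_{r\text{ regular}}W_r$. We claim that
$$\mathbb P\big(|\lambda|^\ell\,\bar W\ge\theta^\ell/C\big)=1-o_\Delta(1).\tag{8}$$

Let $\mathcal B(u)$ be the radius-$\ell$ ball about $u$ in $G[\mathcal T]$. Call a tight node $u$ *good* if all nodes of $\mathcal B(u)$ are light and none lies on a cycle of $\mathcal N_\ell(u)$. For good $u$, let $W^\circ(u)$ be the total weight $w$ of all tight paths of length $\ell$ from $u$. For all other nodes put $W^\circ(u)=0$. By Lemma A.1 and (4), the average of $W^\circ$ over $\mathcal T$ converges in probability to $(D\kappa)^\ell-o_\Delta(1)$.

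If $o_r$ is good and $\mathcal B(o_r)$ avoids every other $I_{r'}$, then $r$ is regular and $W_r=W^\circ(o_r)$. A light node belongs to $I_{r'}$ for at most $\Delta^\ell$ choices of $o_{r'}$. Given $G$ and a good $o_r$, avoidance therefore fails with probability at most $2|\mathcal B(o_r)|/\Delta$. Now $W^\circ\le|\mathcal B|$, and $|\mathcal B|$ has a finite second moment in the Galton–Watson limit. So the expected weight lost per root is $o_\Delta(1)$. The law of large numbers for the roots, Markov's inequality and $n/N\ge1/(1+A)$ give (8).

**Step 3: the conditional law.** Fix a regular $r$. Condition on $\mathcal F$ and on all hidden data outside $\mathcal C_r$. List each $N_u$, $u\in\mathcal C_r$, in random order, so that each signal path ends at a specified entry of a list. The remaining hidden data have probability proportional to
$$\prod_{u\in\mathcal C_r}\pi_{z_u}\prod_{uv\in E(\mathcal C_r)}B_{z_uz_v}\prod_{u\in\mathcal C_r}\prod_{v\in N_u}B_{z_uz_v},$$
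times a factor $1-B_{z_uz_v}/n$ for each tight non-edge that meets $\mathcal C_r$.

By Assumption 4.1, the non-edge factors multiply to $e^{-D|\mathcal C_r|}(1+o_P(1))$, uniformly in the hidden data of $\mathcal C_r$. By (6), summing over one list entry gives $n'D(1+o_P(1))$, whatever $z_u$ is. Hence the labels on $\mathcal C_r$ form a stationary $\Pi$-chain, up to a density $1+o_P(1)$. For the endpoint $v$ of a signal path and any $j\in\mathcal T'$, reversibility now gives
$$\mathbb E\,\sigma_{o_r}=o_P(1),\qquad\mathbb E\big[\sigma_{o_r}\mathbf 1\{v=j\}\big]=\frac{\lambda^\ell\sigma_j+o_P(1)}{n'}.\tag{9}$$
These errors are controlled by the deviations of the label frequencies in $\mathcal T$ and $\mathcal T'$, so they are uniform in $r$ and $j$. They are also bounded, since $B$ has positive entries. They therefore tend to zero in $L^2$. Positivity also shows that, given everything except one list entry $v$,
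$$\mathbb P(v=j)\le C/n\quad\text{for every }j.\tag{10}$$

Let $\mathcal F_r$ be generated by $\mathcal F$ and all hidden data outside the trees $\mathcal C_{r'}$ with $r'\ge r$ regular. This is a filtration. By the disjointness condition, $\Gamma_1,\dots,\Gamma_{r-1}$ and the non-signal paths of $\Gamma_r$ are $\mathcal F_r$-measurable. So are $Q_r$ and the admissible set $\mathcal A_r$. The hidden data of $\mathcal C_r$ are $\mathcal F_{r+1}$-measurable.

**Step 4: signal paths rarely conflict.** Let $\gamma$ be a signal path, and let $\gamma'\in\Gamma_r$ be another path with an admissible endpoint. Average over the endpoint of $\gamma$. By (10), $Y^\top Y\preceq N\,\mathrm{Id}$ and $Q_r\preceq\mathrm{Id}/k$,
$$\mathbb E(y_\gamma^\top Q_ry_{\gamma'})^2\le C\,y_{\gamma'}^\top Q_r^2\,y_{\gamma'}\le C\ell/k.$$
There are at most $\Delta^{2\ell}$ such pairs. By Markov's inequality, the probability that some pair has $|y_\gamma^\top Q_ry_{\gamma'}|>\Delta^{-\ell}$ is at most $C\ell\Delta^{4\ell}/k$.

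Write $h_r=Y^\top b_r$, where $b_r\in\mathbb R^N$ places the weight of each kept path at its endpoint. Let $b_r^0$ be the vector that the filter would produce from the non-signal paths alone; it is $\mathcal F_r$-measurable. Let $b_r^*$ be $b_r^0$ plus the weights of all signal paths with admissible endpoints. We have shown that
$$\mathbb P(b_r\ne b_r^*\mid\mathcal F)\le C\ell\Delta^{4\ell}/k.\tag{11}$$
The vectors $b_r,b_r^0,b_r^*$ have $\ell_1$-norm at most $\Delta^{\ell/2}$, and they are supported on admissible endpoints of $\Gamma_r$. By the definition of admissibility, these supports are disjoint for different $r$.

**Step 5: the signed average.** All sums over $r$ now run over regular indices. Put $\mu=R^{-1}\sum_r\sigma_{o_r}h_r$. We approximate $\mu$ in three stages.

First, replace each $b_r$ by $b_r^*$. By (11) and disjointness of supports, the mean squared change is at most
$$\frac N{R^2}\cdot R\cdot C\Delta^\ell\cdot\frac{\ell\Delta^{4\ell}}k\le\frac{C\ell}\Delta.$$

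Second, replace each $\sigma_{o_r}Y^\top b_r^*$ by its conditional mean given $\mathcal F_r$. The differences are martingale increments of squared norm at most $C\ell\Delta^\ell M$. The mean squared change is at most $C\ell\Delta^\ell M/R\le C\ell/\Delta$.

Third, evaluate the conditional means by (9) and drop the errors. The error that multiplies $b_r^0$ has total mean square at most $(N/R^2)\,R\,\Delta^\ell\,o(1)=o(1)$, again by disjointness. For each root, the other error is $Y^\top$ applied to a vector whose entries are uniformly $o(1/n)$ in $L^2$. It is therefore also $o(1)$ in $L^2$. We obtain
$$\mu=\frac{\lambda^\ell}R\sum_rW_r\nu_r+\xi,\qquad\nu_r=\frac1{n'}\sum_{j\in\mathcal T'\cap\mathcal A_r}\sigma_jy_j,\qquad\mathbb E\|\xi\|^2=o_\Delta(1).$$

We have $\sum_j\|y_j\|^2\le NM$ and $\sum_jy_j^\top Q_ry_j\le N$. So at most $2N/\ell+R\Delta^\ell\le3N/\ell$ nodes are inadmissible. Since $\|Y\|\le\sqrt N$, it follows that $\|\nu_r-\nu\|\le C/\sqrt\ell$. Thus
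$$\|\mu-\lambda^\ell\bar W\nu\|\le C|\lambda|^\ell\bar W/\sqrt\ell+\|\xi\|.\tag{12}$$

**Step 6: conclusion.** For a unit vector $e\perp E$, Cauchy–Schwarz and Lemma A.2 give
$$\langle e,\mu\rangle^2\le\frac CR\,e^\top S_R\,e\le C\ell.$$
Hence $\|P^\perp\mu\|\le C\sqrt\ell$. Together with (8) and (12), this shows that with probability $1-o_\Delta(1)$,
$$\|P^\perp\nu\|\le C\big(\ell^{-1/2}+\sqrt\ell\,\theta^{-\ell}\big).$$
The loss is always at most $\|\sigma\|^2/n\le C$, so the lemma follows from (7). ∎

### B.3. Proof of Theorem 4.6 and Corollary 4.7

Since $V\subset U$,
$$\|\sigma\|^2-\|P_V\sigma\|^2=\operatorname{dist}(\sigma,U)^2+\operatorname{dist}(P_U\sigma,V)^2.$$
Also $\mathbb E[\|\sigma\|^2/n]\to1$. Choose $\ell$ large in Lemma 4.5, and then $\Delta$ large in both lemmas. The error terms are uniform over configurations. They are also uniform over contrasts with $\theta>1$, because there are finitely many eigenvalues and $|f_a|\le\pi_a^{-1/2}$. This proves the theorem.

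For the corollary, take an $\eta'\sqrt N$-net of the radius-$\sqrt N$ ball of $V$. It can be chosen with size depending only on $k$ and $\eta'$. Round each coordinate of each net point $x$ to the nearest element of $\{-1,0,1\}$. The result differs from $\sigma$ in at most $4\|x-\sigma\|^2$ places. Apply this to the net point nearest to $P_V\sigma$, with $\eta'$ small. ∎

### B.4. Proof of Theorem 4.8

Let $P(x)$ be the $\mathrm{Poisson}(d)$ mass function. Fix $\varphi:\{0,1,\dots\}\to[\varepsilon,\sqrt3\,\varepsilon]$ with $\mathbb E\varphi(X)=1$. Steps 1–4 show that weak recovery is impossible for some configuration whenever
$$\frac{s^2}{d^2}\,\mathbb E\frac X{\varphi(X)}<1.\tag{13}$$

**Step 1: the configuration.** Define two probability laws by
$$\psi(x)=\frac{(\varphi(x)-\varepsilon)P(x)}{1-\varepsilon},\qquad\chi(x+1)=\frac{\bar d\,\psi(x)}{x+1},\qquad\chi(0)=0.$$
The normalizing constant $\bar d$ is the mean of $\chi$. Define $\tau$ by $\tau d/(\tau d+(1-\tau)\bar d)=\varepsilon$.

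Make each node tight independently with probability $\tau$. Give each scattered node a number of half-edges drawn from $\chi$, and mark each half-edge independently with probability $\varepsilon$. Let $t_j$ count the marked half-edges at $j$. Form $H$ by matching the unmarked half-edges uniformly.

Condition on three events: the number of unmarked half-edges is even, $H$ is simple, and $\max_jt_j\le n$. Their joint probability is bounded away from zero. Indeed, the parity is asymptotically fair, and a configuration multigraph is simple with probability bounded away from zero when the sum of its squared degrees is of the order of the sum of its degrees (Janson, 2009).

Let $e_H$ and $e_{\mathcal T}$ count the edges in $H$ and $G[\mathcal T]$. In probability, $\max_jt_j/n\to0$ and
$$\frac mn\to\frac{(1-\varepsilon)d}{\varepsilon\bar d},\quad\frac{\sum_jt_j}n\to c,\quad\frac{2e_H}n\to\frac{(1-\varepsilon)^2d}\varepsilon,\quad\frac{2e_{\mathcal T}}n\to D,\quad\frac{\sum_i\sigma_i}n\to0.\tag{14}$$
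So Assumptions 4.2 and 4.3 hold.

The usual exploration from two random nodes shows that the empirical law of labeled neighborhoods converges in probability to that of a tree. Convergence in probability survives our conditioning. In this tree, each child is tight with probability $\varepsilon$, whether its parent is tight or scattered. It then has offspring law $P$ if tight and $\psi$ if scattered. Thus a non-root node has $x$ children with probability $\varphi(x)P(x)$. Given that it has $x$ children, it is tight with probability
$$p(x)=\varepsilon/\varphi(x)\ge1/\sqrt3.$$
Given the value $\sigma_i$ of its parent, a child's value $\sigma_j$ has density $1+\lambda\sigma_i\sigma_j$ with respect to the *reference law* $(\varepsilon/2,\,1-\varepsilon,\,\varepsilon/2)$ on $\{-1,0,1\}$.

**Step 2: information decays on the tree.** Start a subtree at a node $j$ whose value has the reference law. Observe its shape to depth $r$ and the values at depth $r$. Let $\mu_j$ be the posterior mean of $\sigma_j$, which is a symmetric random variable, and put $q_r=\mathbb E\mu_j^2$.

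Consider a node $i$ with $x$ children, and write $p=p(x)$. Given $\sigma_i$, the observations below the children are independent, with densities $1+\lambda\sigma_i\mu_j$ relative to their reference laws. Use the notation of Lemma A.3 with $\xi_j=\lambda\mu_j$. The joint observation has density $pL_e+1-p$, and $\mu_i=pL_o/(pL_e+1-p)$. The lemma gives $\mathbb E[\mu_i^2\mid x]\le p^2x\lambda^2q_r$. Averaging over $x$, and using $\lambda\varepsilon=s/d$,
$$q_{r+1}\le\lambda^2q_r\sum_x\varphi(x)P(x)\,x\,p(x)^2=\frac{s^2}{d^2}\,\mathbb E\Big[\frac X{\varphi(X)}\Big]\,q_r.\tag{15}$$
Under (13), $q_r\to0$. By the first part of Lemma A.3, the posterior mean at the root, given depth $r+1$, has second moment at most $\lambda^2q_r\,\mathbb E[\deg(\text{root})]$. This also tends to zero.

**Step 3: the graph posterior is locally the tree posterior.** For a simple graph $G$ and $\sigma\in\{-1,0,1\}^N$, the joint probability is proportional to
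$$\Big(\frac\tau2\Big)^n(1-\tau)^m\ \frac{\mathbb P(G[\mathcal T]\mid\sigma)}{(2e_H-1)!!}\ \prod_{j\in\mathcal S}\frac{\chi(\deg j)\,(\deg j)!\ \varepsilon^{t_j}(1-\varepsilon)^{\deg j-t_j}}{n(n-1)\cdots(n-t_j+1)}.$$
Start from a pair satisfying (14). Change $\sigma$ on a bounded set of nodes of bounded degree, keeping $G$ fixed.

Each additional tight node changes three global factors. The non-edge factors in $\mathbb P(G[\mathcal T]\mid\sigma)$ are multiplied by $e^{-D/2+o(1)}$. The normalization $n^{-e_{\mathcal T}}$ is multiplied by $e^{-D/2+o(1)}$. The falling factorials contribute $e^{-c+o(1)}$. Each additional host edge multiplies the double factorial by $2e_H(1+o(1))$.

Up to a factor $1+o(1)$, the probability therefore changes as the product of the following local factors does, with $n$ frozen at its original value.

| Object | Factor |
|---|---|
| tight node | $\tau e^{-d}/2$ |
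| scattered node | $(1-\tau)\,\chi(\deg)\,\deg!$ |
| tight–tight edge | $D(1+\lambda\sigma_i\sigma_j)/n$ |
| tight–scattered edge | $\varepsilon/n$ |
| scattered–scattered edge | $\varepsilon/(dn)$ |

Divide every edge factor by $\varepsilon/(dn)$. What remains is $1+\lambda\sigma_i\sigma_j$, times a factor $d$ for each tight endpoint. Absorbing these factors $d$ into the nodes leaves prior odds $\tau P(\deg):(1-\tau)\chi(\deg)$ of being tight. At degree $x+1$, these odds give probability $p(x)$. The product is thus the tree posterior.

**Step 4: no estimator succeeds.** Let $u,v$ be independent uniform nodes, and fix $r$. Reveal $G$ and all values at distance at least $r$ from $u$. With probability $1-o(1)$, this reveals $\sigma_v$. By Step 3, the posterior mean of $\sigma_u$ is within $o_P(1)$ of its tree counterpart. Jensen's inequality and Step 2, with $r\to\infty$, give
$$\mathbb E\big(\mathbb E[\sigma_u\sigma_v\mid G]^2\big)\to0.$$
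For any estimator $V$ of dimension at most a constant $k$, it follows that
$$\mathbb E\|P_V\sigma\|^2=\mathbb E\big\langle P_V,\mathbb E[\sigma\sigma^\top\mid G]\big\rangle\le\sqrt k\ \mathbb E\big\|\mathbb E[\sigma\sigma^\top\mid G]\big\|_F=o(N).$$
Since $n/N\to\tau>0$, weak recovery fails.

**Step 5: cases 1 and 2.** For case 1, choose $b\in(0,1)$ with
$$\sqrt{(1+b)/(1-b)}\le\min(\sqrt3\,\varepsilon,\ 1/\varepsilon),$$
and let $J=[(1-b)d,(1+b)d]$. Put $\varphi(x)=\sqrt x\,/\,\mathbb E[\sqrt X\mid X\in J]$ on $J$, and $\varphi=1$ elsewhere. This function has mean one and the required range. By Poisson tail bounds, for large $d$,
$$\mathbb E\frac X{\varphi(X)}\le\frac{(\mathbb E\sqrt X)^2}{\mathbb P(X\in J)}+\mathbb E[X;X\notin J]\le(1+e^{-a_\varepsilon d})(\mathbb E\sqrt X)^2.$$
So (13) holds when $\theta\le1-e^{-a_\varepsilon d}$. The ratio $\psi/P$ is bounded by a constant depending only on $\varepsilon$. Hence $\bar d/d\to1$ as $d\to\infty$, which gives the claim about $m/n$.

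For case 2, take $\varphi(x)=1+b\,(\mathbf 1\{x\ge1\}-\mathbb P(X\ge1))$ with $b=\min(1-\varepsilon,\ \sqrt3\,\varepsilon-1)$. Then (13) reads $s^2<d(1+be^{-d})$.

**Step 6: case 3.** Put $\rho=1+1/(2(1-\varepsilon)d)$. Make each node tight independently with probability $\tau$, where now $\tau/(\tau+(1-\tau)\rho)=\varepsilon$. Let $\rho_i=1$ on $\mathcal T$ and $\rho_i=\rho$ on $\mathcal S$. Include each edge independently with probability $\rho_i\rho_j(D+s\sigma_i\sigma_j)/n$. Assumptions 4.2 and 4.3 hold, with $m/n\to(1-\varepsilon)/(\varepsilon\rho)$. The limit tree is that of Step 1 with $\psi=\mathrm{Poisson}(d\rho)$, so
$$\varphi(x)=\varepsilon+(1-\varepsilon)\,\rho^xe^{-d(\rho-1)}.$$

The conclusion of Step 3 holds here too. The effects of changing the denominator $n$ cancel between edges and non-edges, because the number of edges is $1+o_P(1)$ times its conditional mean. Apart from the node priors, there remain a factor $e^{-d\rho_i}\rho_i^{\deg i}$ for each node and a factor $1+\lambda\sigma_i\sigma_j$ for each edge. This is again the tree posterior.

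The bound $\varphi(x)\le\sqrt3\,\varepsilon$ can now fail, but only when $x\ge(1+b)d$ for some $b=b(\varepsilon)>0$. For such $x$, use the first part of Lemma A.3. This adds $\varepsilon^{-1}\mathbb E[X;X\ge(1+b)d]=e^{-\Omega(d)}$ to the expectation in (15).

Finally, put $Z=\varphi(X)-1$. The identities $\mathbb Ey^X=e^{d(y-1)}$ and $\mathbb E[Xy^X]=dy\,e^{d(y-1)}$ give
$$\mathbb E[XZ]=\tfrac12,\qquad\mathbb E[XZ^2]=(1-\varepsilon)^2d\,\big(\rho^2e^{d(\rho-1)^2}-2\rho+1\big)=\tfrac14+O(1/d).$$
They also give $\mathbb E[XZ^4]=O(1/d)$, so $\mathbb E[X|Z|^3]=O(d^{-1/2})$ by Cauchy–Schwarz. Since $1/\varphi=1-Z+Z^2-Z^3/\varphi$ and $\varphi\ge\varepsilon$,
$$\mathbb E\frac X{\varphi(X)}=d-\frac14+O(d^{-1/2}).$$
The recursion therefore contracts when $s^2\le d+\frac14-C_\varepsilon d^{-1/2}$, and Step 4 completes the proof. ∎
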